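# Understanding Particle Order in Enrichment Correction: A Square-Root Law for Systematic Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) can remove the bias that enriched rollouts introduce into policy gradients. Kim and Barke (2026) bound the variance of such a corrector by $O(l/N)$ for $N$ particles of length $l$, assuming that neighboring particles have similar expected gradients. Which particles are neighbors depends on where an implementation stores the copies made by resampling, and we ask what is guaranteed when this is not controlled. We first show that standard in-place storage breaks the Monte Carlo rate: on a fixed model with three-token responses, the variance is of order $N^{-1/2}$. We then prove that no storage rule can do worse. If the corrector resamples after each token and token ratios have variance at most $v$, the worst-case variance is of order $l\sqrt{v/N}$, with matching bounds in all three parameters. Additive accumulation thus survives without any order assumption, but it takes order $l^2$ particles instead of order $l$. We extend the upper bound to adaptive resampling with dual weights under a noise condition, and show that the loss shrinks to a logarithm when the ratios stay away from lattices.

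## 1 Introduction

Reinforcement learning with sparse rewards often draws rollouts from an *enriched* policy $q_\theta$ that succeeds more often than the base policy $\pi_\theta$. Importance weights then recover the intended gradient

$$g=\mathbb E_{x\sim\pi_\theta}[R(x)\nabla_\theta\log\pi_\theta(x)],$$

but their variance can be exponential in the response length $l$. Kim and Barke (2026) address this by generating $N$ responses in parallel and applying systematic resampling along the way. Their estimator is unbiased, and its variance is $O(l/N)$ while $l/N$ stays bounded.

This bound needs a *particle-order assumption*: the differences between the expected gradients of adjacent particles must add up to $O(\sqrt N)$. Nothing in the algorithm enforces it. When particles are large, a standard implementation leaves each survivor where it is and writes the extra copies over the discarded particles (Murray et al., 2016). This is a natural choice for language models, where each particle owns a cache. It changes neither the resampled population nor unbiasedness, but it sets the order seen by the next resampling step. We therefore ask:

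*What does SMC correction guarantee if we do not control where the copies go?*

We first show that in-place storage is not harmless (Section 2). One resampling step writes a periodic pattern into the batch, and the next can resonate with it. The resulting variance is larger, by a factor of order $\sqrt N$, than that of never resampling.

We then give a sharp bound over all storage rules, including adversarial ones (Section 3). For a population fixed in advance, the error of systematic resampling need not vanish at all (Douc et al., 2005). A storage rule, however, must act before the next tokens are drawn. Those tokens perturb the total weight, and hence the spacing of the resampling grid. A large-sieve inequality shows that no arrangement resonates with more than a few spacings.

## 2 How Placement Changes Correction

**Setting and notation.** We use the corrector of Kim and Barke (2026). Responses have $l$ tokens, and the two policies have common support. For a prefix $s$, let $\omega(a\mid s)=\pi_\theta(a\mid s)/q_\theta(a\mid s)$, and let $B(s)$ be an enrichment weight. We keep their three basic assumptions:

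$$\operatorname{Var}_{a\sim q_\theta(\cdot\mid s)}\omega(a\mid s)\le v,\qquad 0<b_{\min}\le B(s)\le b_{\max},\qquad \|R(x)\nabla_\theta\log\pi_\theta(x)\|\le H.$$

Put $\rho=b_{\max}/b_{\min}$. Bars denote averages over particles, and $\lesssim$ hides an absolute constant.

Slots $1,\dots,N$ hold prefixes $s_i$, initially empty, with correction weights $W_i$, initially 1. Fix a threshold $\tau\in(0,1]$. Each round has three steps.

1. Each particle independently appends a token $a\sim q_\theta(\cdot\mid s_i)$ and multiplies $W_i$ by the ratio of that token.
2. Unless this was the last token, set $u_i=W_iB(s_i)$. If $(\sum_i u_i)^2<\tau N\sum_i u_i^2$, draw $U$ uniformly from $[0,1)$ and give particle $i$
$$C_i=\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor,\qquad S_i=(u_1+\dots+u_i)/\bar u,\tag{1}$$
children, each with correction weight $\bar u/B(s_i)$.
3. If resampling occurred, a *placement rule* assigns the $N$ children to the slots.

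The output is $\hat g=\frac1N\sum_iW_iR(x_i)\nabla_\theta\log\pi_\theta(x_i)$, and we write $\operatorname{Var}(\hat g)=\mathbb E\|\hat g-g\|^2$.

A placement rule may use the entire history and independent randomness. It is *in-place* if every particle with $C_i\ge1$ keeps a child in slot $i$. This is condition (9) of Murray et al. (2016).

### 2.1 In-place resampling loses the Monte Carlo rate

Our lower bounds use one family of models. For an integer $K\ge1$, the model $\mathcal M_K$ has independent binary tokens with

$$q_\theta(1)=\frac1{2K},\qquad \pi_\theta(1)=p:=\frac12+\frac1{4K},\qquad \omega(a)=\frac12+Ka,\qquad v=\frac K2-\frac14 .$$

The trainable parameter is the logit of the first token, so the score is $x_1-p$. The case $K=1$ is the token distribution that Kim and Barke use to illustrate variance reduction.

**Example 1 (Two steps that erase a prefix).** Take $K=1$ and $B\equiv1$, and suppose exactly half of the particles draw token 1. Then $S_i\equiv i/2 \pmod 1$. Particles that drew 0 therefore survive exactly in the even slots if $U<1/2$, and exactly in the odd slots otherwise. In-place storage leaves these survivors where they are.

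Suppose the second token also splits the batch evenly, and the second offset falls in the other half of $[0,1)$. Then every particle with prefix `00` is discarded, although the base policy gives this prefix probability $1/16$.

Two exactly even splits have probability of order $1/N$, which would be harmless. However, it suffices that the two token counts *agree* and are close to even. That event has probability of order $N^{-1/2}$.

**Theorem 1.** *Let $\tau\in(0,1]$, and choose $K$ with $K/2+3/4>1/\tau$. Consider $\mathcal M_K$ with $l=3$, $B\equiv1$, and reward $R(x)=\mathbf 1\{x_1=x_2=0\}$. There is $c>0$ such that, for all large $N$ and every in-place rule,*

$$\mathbb P(\hat g/g\le1/2)\ge\frac c{\sqrt N},\qquad\text{and hence}\qquad\operatorname{Var}(\hat g)\ge\frac{c\,g^2}{4\sqrt N}.$$

The model does not depend on $N$, and plain importance correction has variance $O(1/N)$ on it. The particle-order assumption therefore cannot simply be dropped. Appendix A gives the proof.

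## 3 Correcting Enriched Rollouts in Any Order

### 3.1 An additive bound for every placement rule

For a prefix $s$, let $Y_s=\omega(a\mid s)B(sa)/B(s)$ with $a\sim q_\theta(\cdot\mid s)$, and let $Y_s'$ be an independent copy.

**Theorem 2.** *For every placement rule, $\mathbb E\hat g=g$ and the following hold.*

*(i) If $B\equiv1$, $\tau=1$ and $l(1+v)\le N$, then*
$$\operatorname{Var}(\hat g)\lesssim H^2\min\Big\{1,\;l\sqrt{(1+v)/N}\Big\}.$$

*(ii) For any $B$ and $\tau$, suppose $\mathbb E\min\{1,(Y_s-Y'_s)^2\}\ge\kappa>0$ at every prefix of length at most $l-2$. Then*
$$\operatorname{Var}(\hat g)\le H^2\big(e^{\Gamma l/\sqrt N}-1\big),\qquad\Gamma\lesssim\frac{\rho^6(1+v)}{\tau\sqrt\kappa}.$$

*(iii) If $B\equiv1$, then for any $\tau$,*
$$\operatorname{Var}(\hat g)\lesssim\tau^{-1}l^2(1+v)^{2l}H^2/\sqrt N.$$

By (iii), the rate in Theorem 1 is exactly $N^{-1/2}$. Appendix B gives the proof.

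Parts (i) and (iii) need no lower bound on the noise, because correction ratios have conditional mean one. Either they fluctuate enough to move the grid, or they are so close to one that resampling changes little. Enrichment weights can break this alternative, so some extra condition is needed in (ii).

**Example 2 (Dual weights without noise).** Let both policies be uniform on $\{0,1\}^3$, let $\tau=1$, and reward $x_1=1$. Differentiating in the first logit gives $g=1/4$. Set $B(s)=5/4$ for the one-token prefix `1`, and $B(s)=1$ elsewhere.

After the first resampling, the number $n$ of rewarded particles satisfies $n/N\to5/9$ and $\overline W\to1$ in probability, by Lemma 1 below. Place these particles evenly, so that the first $i$ slots contain $\lfloor in/N\rfloor$ of them. At the second resampling the two normalized weights differ by at most $1/4$, so $S_i-i\in[0,1/4]$ for all $i$. With probability at least $3/4$, every $C_i$ equals 1, and $\hat g$ is then close to $5/18$. The estimator does not converge to $g$.

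### 3.2 Sharpness in length, batch size, and ratio variance

The *interleaving rule* puts the children with first token 0 into odd slots, and uses even slots for them only when the odd slots are full.

**Theorem 3.** *Consider $\mathcal M_K$ with $l\ge3$, $B\equiv1$, $\tau=1$, and reward $\mathbf 1\{x_1=0\}$, so that $H=p$. If $2K$ divides $N$ and $N\ge256K$, the interleaving rule gives*
$$\operatorname{Var}(\hat g)\gtrsim H^2\min\Big\{1,\;l\sqrt{v/N}\Big\}.$$

Since $v\ge1/4$ here, this matches Theorem 2(i) up to an absolute constant. For small $\varepsilon$, guaranteeing variance $\varepsilon H^2$ under every placement rule therefore takes order $vl^2/\varepsilon^2$ particles. Appendix C gives the proof.

### 3.3 Ratios that stay away from lattices

The ratios of $\mathcal M_K$ lie in $\frac12+\mathbb Z$. The next result shows that some approximate lattice structure is necessary for a polynomial loss. Write $\psi(y)=\exp(-2\pi\mathrm i y)$.

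**Theorem 4.** *Let $B\equiv1$, $\tau=1$, $N\ge2$ and $l(1+v)\le N$. Suppose there are $\eta>0$ and $0\le\gamma<1/2$ such that, at every prefix of length at most $l-2$,*
$$\big|\mathbb E_{a\sim q_\theta(\cdot\mid s)}\,\psi(\xi\,\omega(a\mid s))\big|\le1-\eta\,\xi^{-\gamma}\qquad\text{for all }\xi\ge1/2.\tag{2}$$
*Then every placement rule satisfies*
$$\operatorname{Var}(\hat g)\le C_{\eta,\gamma}\,H^2\,l\,(v+\log N)/N.$$
*For a fixed finite model in which $q_\theta$ supports at least seven tokens at each such prefix, (2) holds for Lebesgue-almost every $\pi_\theta$, with $\eta$ depending on the model.*

Appendix D gives the proof.

## 4 Discussion and Related Work

**Order in systematic resampling.** Systematic resampling was brought to particle filtering by Carpenter et al. (1999). Douc et al. (2005) exhibit an alternating population whose conditional variance does not vanish, and Kim and Barke (2026) use a similar arrangement to motivate their assumption. Example 2 and the interleaving rule borrow this idea. Those populations are arranged by hand, whereas in Theorem 1 a standard implementation creates the pattern from independent tokens.

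Gerber et al. (2019) show that systematic resampling is inconsistent for some input orders and consistent after Hilbert sorting. Chopin et al. (2022) study it under weakly informative weights. Flenghi and Jourdain (2023) handle the coupling through the total weight for one step of stratified resampling. Finke et al. (2026) address validity under reordering, but not rates. We know of no earlier variance bound that covers all placement rules.

**Particle filters.** The model in Theorem 1 is also a bootstrap filter with independent states and potential $\omega$, so the loss is not specific to gradients. The proof of Theorem 2 does not use finiteness of the vocabulary. Taking $q_\theta=\pi_\theta$ and $B$ to be the running product of potentials, part (ii) covers bootstrap filters whose potentials are bounded above, bounded away from zero, and satisfy the noise condition.

**A remedy.** Stratified resampling has conditional variance at most that of multinomial resampling in every order (Douc et al., 2005). Using it in the recursion of Appendix B.2 gives $H^2(e^{O(l/N)}-1)$ for fixed $v,\rho,\tau$, while still permitting in-place storage.

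**Limitations.** Theorem 1 obtains its variance from an event of probability of order $N^{-1/2}$, and Theorem 4 shows that the loss is not generic. We prove sharpness in $l$ for the interleaving rule, and leave the length dependence of in-place rules open. For $\tau<1$, our additive bound needs the noise condition, which excludes deterministic padding tokens.

## 5 Conclusion

Where an SMC corrector stores its copies can change its convergence rate. In-place storage can raise the variance from order $1/N$ to order $1/\sqrt N$. With per-token resampling of correction weights, no storage rule does worse, and the variance still accumulates additively in the response length.

## References

- J. Angst and G. Poly. A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* 22, 2017.
- J. Carpenter, P. Clifford and P. Fearnhead. An improved particle filter for non-linear problems. *IEE Proc. Radar Sonar Navig.* 146, 1999.
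- N. Chopin, S. S. Singh, T. Soto and M. Vihola. On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50, 2022.
- R. Douc, O. Cappé and E. Moulines. Comparison of resampling schemes for particle filtering. arXiv:cs/0507025, 2005.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
- A. Finke, A. M. Johansen, A. Lee and L. M. Murray. Resampling in conditional SMC algorithms. arXiv:2606.25603, 2026.
- R. Flenghi and B. Jourdain. Central limit theorem for the stratified resampling mechanism. arXiv:2308.02186, 2023.
- P. X. Gallagher. The large sieve. *Mathematika* 14, 1967.
- M. Gerber, N. Chopin and N. Whiteley. Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47, 2019.
- D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1948.
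- J. Kim and S. Barke. Understanding enrichment in reinforcement learning. arXiv:2610.02846, 2026.
- L. M. Murray, A. Lee and P. E. Jacob. Parallel resampling in the particle filter. *J. Comput. Graph. Statist.* 25, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

## A In-Place Resampling: Proof of Theorem 1

Let $Z$ be $1/N$ times the final weight of the particles with prefix `00`. Then $\hat g/g=Z/(1-p)^2$ and $(1-p)^2\ge1/16$. It suffices to show that $\mathbb P(Z\le1/32)\ge c/\sqrt N$.

**The resonance event.** The token law does not depend on the prefix, so we may draw in advance the token $a_{t,i}$ of slot $i$ in round $t$, and the offsets $U_1,U_2$. Put $n_t=\sum_ia_{t,i}$ and $\epsilon=1/(640K)$. Define

$$\mathcal N=\{n\in\mathbb Z:|Kn-N/2|\le\epsilon\sqrt N\},\qquad\mathcal E=\{n_1=n_2\in\mathcal N,\ \ \operatorname{dist}(U_2-U_1,\tfrac12+\mathbb Z)\le\epsilon\}.$$

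By Cauchy–Schwarz,

$$\mathbb P(\mathcal E)=2\epsilon\sum_{n\in\mathcal N}\mathbb P(n_1=n)^2\ge\frac{2\epsilon\,\mathbb P(n_1\in\mathcal N)^2}{|\mathcal N|}.$$

We have $|\mathcal N|=O(\sqrt N)$, and $\mathbb P(n_1\in\mathcal N)$ has a positive limit by the central limit theorem. So $\mathbb P(\mathcal E)\ge2c/\sqrt N$ for some $c>0$ and all large $N$.

On $\mathcal E$, the quantity $(\sum u_i)^2/(N\sum u_i^2)$ tends uniformly to $(K/2+3/4)^{-1}<\tau$ in both rounds. Both resamplings therefore occur for large $N$. They share the normalizing factor $\lambda=N/(N/2+Kn_1)$, which satisfies $|\lambda-1|\le2\epsilon/\sqrt N$.

**Comparing the two grids.** Let $d_i=\sum_{j\le i}(a_{2,j}-a_{1,j})$, an integer. On $\mathcal E$, the cumulative weights in (1) satisfy

$$S_{2,i}-S_{1,i}=\lambda Kd_i\equiv(\lambda-1)Kd_i\pmod1 .$$

Given $n_1=n_2$ and their value, $d_i$ is the difference of two independent hypergeometric variables with equal means and variances at most $N/4$. Hence $\mathbb E[|d_i|\mid\mathcal E]\le\sqrt N$.

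Let $\phi_{t,i}$ be the fractional part of $S_{t,i-1}+U_t$. Then

$$\phi_{2,i}-\phi_{1,i}\equiv\tfrac12+\delta_i\pmod 1,\qquad|\delta_i|\le\epsilon+K|\lambda-1|\,|d_{i-1}|.$$

**Counting survivors.** A particle that draws 0 has normalized weight $\lambda/2<1$. It has one child if $\phi_{t,i}\in I=[1-\lambda/2,1)$, and none otherwise. An in-place rule leaves this only child in slot $i$. So the number $N_{00}$ of prefixes `00` after round 2 is at most $\sum_i\mathbf 1\{\phi_{1,i}\in I,\ \phi_{2,i}\in I\}$.

Given the tokens and $U_2-U_1\bmod1$, the phase $\phi_{1,i}$ is uniform. The arc $I$ overlaps its shift by $\frac12+\delta_i$ in length at most $|\lambda-1|+|\delta_i|$. Therefore

$$\mathbb E[N_{00}\mid\mathcal E]\le N(2\epsilon+\epsilon+2K\epsilon)\le5K\epsilon N.$$

After round 2 every weight equals $\lambda^{-2}\le2$, and the last token has an independent ratio of mean one. Thus $\mathbb E[Z\mid\mathcal E]\le10K\epsilon=1/64$. Markov's inequality gives $\mathbb P(Z\le1/32\mid\mathcal E)\ge1/2$. ∎

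## B Variance Bounds in Any Order

### B.1 One resampling step

**Lemma 1.** *Let the pairs $(w_i,z_i)$, $1\le i\le N$, be independent, with $w_i>0$, $z_i\in\mathbb R^d$ and $\|z_i\|\le1$. Suppose $\sum_i\mathbb Ew_i=N$ and $\sum_i\operatorname{Var}(w_i)\le VN$. Let $C_i$ be the counts (1) for the weights $w_i$, and put*

$$T=\sum_iw_i,\qquad h=T/N,\qquad\Delta=\sum_i(hC_i-w_i)z_i,$$

$$A=\sum_i\mathbb E|w_i-1|,\qquad D=\sum_i\mathbb E\min\{1,(w_i-w_i')^2\},$$

*where $w_i'$ is an independent copy of $w_i$. Then*

$$\mathbb E\|\Delta\|^2\lesssim N^{3/2}\sqrt{1+V}+(1+V)N+\frac{NA}{\sqrt{1+D}}.\tag{3}$$

*If $\mathbb Ew_i=1$ for every $i$, the last term can be omitted.*

We use two classical tools.

**Anti-concentration (Esseen, 1968).** If $X=\sum_iX_i$ has independent summands, with independent copies $X_i'$, then

$$\sup_y\mathbb P(X\in[y,y+2])\lesssim\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2\}\Big)^{-1/2}.\tag{4}$$

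**The large sieve.** Let $f:\mathbb R\to\mathbb R^d$ be square-integrable and supported in an interval of length $L$, and let $\hat f(\xi)=\int f(y)\psi(\xi y)\,dy$. For every measure $\nu$,

$$\int\|\hat f\|^2\,d\nu\le(1+2\pi)L\,\sup_{|J|=1/L}\nu(J)\int\|f\|^2,\tag{5}$$

where $J$ ranges over closed intervals. We recall the argument of Gallagher (1967). Center the support at zero, which leaves $F=\|\hat f\|^2$ unchanged. Then $\sup_JF\le L\int_JF+\int_J|F'|$, and Plancherel's theorem gives $\int|F'|\le2\|\hat f\|_2\|\hat f'\|_2\le2\pi L\|f\|_2^2$. Summing over a partition of the line into intervals $J$ proves (5).

**Proof of Lemma 1: reductions.** We always have $\|\Delta\|\le2T$. If $1+V>N$, then $\mathbb E\|\Delta\|^2\le4(N^2+VN)\le8(1+V)N$. So assume $1+V\le N$.

Let $\mathcal G=\{1/2\le h\le3/2\}$. Outside $\mathcal G$ we have $T\le3|T-N|$, so

$$\mathbb E[\|\Delta\|^2;\mathcal G^c]\le36VN.\tag{6}$$

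**Fourier representation.** For a compactly supported step function $f$, define

$$\mathcal Rf=h\sum_{m\in\mathbb Z}f(h(m-U))-\int f .$$

As a periodic function of $U$, it has mean zero, and its other Fourier coefficients are the values $\hat f(k/h)$, $k\ne0$. Parseval's identity gives the classical formula for the variance of a randomly shifted grid (Kendall, 1948):

$$\mathbb E_U\|\mathcal Rf\|^2=2\sum_{k\ge1}\|\hat f(k/h)\|^2.\tag{7}$$

With $P_i=w_1+\dots+w_i$, we have $\Delta=\mathcal Rf$ for $f=\sum_iz_i\mathbf 1_{(P_{i-1},P_i]}$.

**Three blocks.** Split the indices deterministically into three consecutive blocks. Each summand of $D$ is at most 1, so we can make every block contribute at least $D/3-1$ to $D$. By (4), or trivially when $D<6$, the total weight of each block lies in any given interval of length 2 with probability at most $Q$, where $Q\lesssim(1+D)^{-1/2}$.

Write $f=f_0+f_1+f_2+f_3$, where

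$$f_0=\sum_{i:\,w_i\ge1/2}z_i\mathbf 1_{(P_{i-1},P_{i-1}+1]},\qquad f_b=\sum_{i\in\text{block }b}z_i\chi_i,$$

$$\chi_i=\mathbf 1_{(P_{i-1},P_i]}-\mathbf 1\{w_i\ge\tfrac12\}\,\mathbf 1_{(P_{i-1},P_{i-1}+1]}.$$

Each $\chi_i$ is, up to sign, the indicator of an interval of length at most $|w_i-1|$. The unit intervals in $f_0$ have left endpoints at least $1/2$ apart, so $\sum_i|\chi_i|\le3$ everywhere. Hence, for $b=1,2,3$,

$$\int\|f_b\|^2\le3\sum_{i\in\text{block }b}|w_i-1|,\qquad\|\hat f_b(\xi)\|\le\frac N{\pi|\xi|}.\tag{8}$$

It suffices to bound $\mathbb E[\|\mathcal Rf_b\|^2;\mathcal G]$ for each of the four pieces.

**The unit intervals.** The number of grid points in a unit interval has mean $1/h$ and takes at most two adjacent integer values. Its variance is therefore at most $|1/h-1|$. On $\mathcal G$, Minkowski's inequality gives

$$\mathbb E_U\|\mathcal Rf_0\|^2\le N^2h^2|1/h-1|\le\tfrac32N^2|h-1|.$$

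Since $\mathbb E|h-1|\le\sqrt{V/N}$, this piece contributes at most $\frac32N^{3/2}\sqrt V$.

**High frequencies.** Fix $b\in\{1,2,3\}$ and let $k_0=\lceil\sqrt{N/(1+V)}\rceil\le2\sqrt{N/(1+V)}$. On $\mathcal G$, (8) gives

$$\sum_{k>k_0}\|\hat f_b(k/h)\|^2\le N^2/k_0\le N^{3/2}\sqrt{1+V}.$$

**Low frequencies.** Condition on the pairs in block $b$. This determines $f_b$ up to translation, and so determines $\|\hat f_b\|$. If the block has weight above $3N/2$, then $\mathcal G$ is impossible. Otherwise $f_b$ is supported in an interval of length $L=3N$. Define

$$\nu(J)=\sum_{k=1}^{k_0}\mathbb P(k/h\in J,\ \mathcal G\mid\text{block }b).$$

We claim that $\nu(J)\le34Q$ for every $J=[\xi,\xi+1/L]$.

If $\nu(J)>0$, then $1/3\le\xi\le2k_0$. Put $r=N/\xi$, so that $r\ge\frac14\sqrt{N(1+V)}$. If $\mathcal G$ holds and $k/h\in J$, then

$$0\le kr-T=T\,\frac{k/h-\xi}{\xi}\le\frac32 .$$

Thus $\nu(J)\le\sum_k\mathbb P(T\in I_k\mid\text{block }b)$, where $I_k=[kr-2,kr]$.

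Conditionally, $T$ is a constant plus $X+Y$, where $X$ and $Y$ are the centered weights of the other two blocks. These are independent. Given $Y$, the event $|X|\le|Y|$ confines $T$ to an interval of length $2|Y|$. This interval meets at most $(2|Y|+2)/r+1$ of the $I_k$, and each $I_k$ has conditional probability at most $Q$. Since $\mathbb E|Y|\le\sqrt{VN}\le4r$ and $1/r\le4$, the event $|X|\le|Y|$ contributes at most $17Q$. The event $|Y|\le|X|$ is symmetric, which proves the claim.

Applying (5) and (8), and then averaging over block $b$, gives

$$\mathbb E\Big[\sum_{k\le k_0}\|\hat f_b(k/h)\|^2;\mathcal G\Big]\lesssim NQA.$$

Together with (6), (7) and the two preceding bounds, this proves (3).

**Equal means.** If $\mathbb Ew_i=1$, Jensen's inequality gives $\mathbb E|w_i-1|\le\mathbb E|w_i-w_i'|$. Writing $|y|=\min(1,|y|)\max(1,|y|)$ and applying Cauchy–Schwarz yields $A\le\sqrt{D\,(1+2V)N}$. The last term of (3) is then absorbed by the first. ∎

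### B.2 Proof of Theorem 2

**Accounting.** We use the martingale decomposition of Kim and Barke (2026). Let

$$m(s)=\mathbb E_{x\sim\pi_\theta}[R(x)\nabla_\theta\log\pi_\theta(x)\mid x\text{ extends }s],\qquad M=\frac1N\sum_iW_i\,m(s_i).$$

Then $\|m\|\le H$, and $M$ starts at $g$ and ends at $\hat g$. Generation preserves its conditional mean because $\omega$ is a likelihood ratio. Resampling does so because $C_i$ has conditional mean $u_i/\bar u$. Placement leaves $M$ unchanged. Hence $\hat g$ is unbiased, and $\operatorname{Var}(\hat g)$ is the sum of the expected squared increments of $M$.

Before each round, $(\sum u_i)^2\ge\tau N\sum u_i^2$, and so $\sum_iW_i^2\le\rho^2N\overline W^2/\tau$. The conditional variance of a generation step is therefore at most

$$\frac{(1+v)H^2}{N^2}\sum_iW_i^2\le\frac{\rho^2(1+v)H^2}{\tau N}\,\overline W^2.\tag{9}$$

For the resampling step, condition on the history *before the tokens of that round are drawn*. This history includes the placement. With $s_i,W_i,u_i$ taken at that moment and $a_i$ the new tokens, put

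$$\mu=\frac1N\sum_iu_i\,\mathbb EY_{s_i},\qquad w_i=\frac{u_iY_{s_i}}\mu,\qquad z_i=\frac{b_{\min}\,m(s_ia_i)}{H\,B(s_ia_i)}.$$

The pairs $(w_i,z_i)$ are conditionally independent, and $b_{\min}\overline W\le\mu\le b_{\max}\overline W$. The resampling increment equals $\mu H\Delta/(Nb_{\min})$ if resampling is triggered, and zero otherwise. Its conditional second moment is thus at most

$$\rho^2H^2\,\overline W^2\,\mathbb E\|\Delta\|^2/N^2.\tag{10}$$

**Part (i).** All weights are equal before each round, so $w_i=\omega(a_i\mid s_i)$ has mean one and we may take $V=v$. Resampling preserves $\overline W$. After $t$ rounds, therefore,

$$\mathbb E\overline W^2\le(1+v/N)^t\le e.\tag{11}$$

By (9), (10) and Lemma 1, each round contributes $\lesssim H^2\sqrt{(1+v)/N}$, where we used $1+v\le N$. Summing over rounds gives one bound. The other follows from $\|\hat g\|\le H\overline W$ and (11).

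**Part (ii).** We have

$$\sum_i\mathbb Ew_i^2\le\frac{b_{\max}^2(1+v)}{\mu^2}\sum_iW_i^2\le\frac{\rho^4(1+v)}\tau N,$$

so we may take $V=\rho^4(1+v)/\tau$. Also $A\le2N$.

By the Paley–Zygmund inequality, at least $\tau N/4$ indices have $u_i\ge\bar u/2$. Since $\mu\le\rho\bar u$, these indices have $u_i/\mu\ge1/(2\rho)$. Hence $D\ge\kappa\tau N/(16\rho^2)$.

By (9), (10) and Lemma 1, each round adds conditional variance at most $\Gamma H^2\overline W^2/\sqrt N$, with $\Gamma$ as stated. The same argument with $m\equiv1$ and $H=1$ shows that $\mathbb E\overline W^2$ grows by a factor of at most $1+\Gamma/\sqrt N$ per round. Summing the geometric series gives

$$\operatorname{Var}(\hat g)\le H^2\big[(1+\Gamma/\sqrt N)^l-1\big]\le H^2\big(e^{\Gamma l/\sqrt N}-1\big).$$

**Part (iii).** Resampling again preserves $\overline W$, and $\sum W_i^2\le N^2\overline W^2$. So $\mathbb E\overline W^2\le(1+v)^l$ throughout, and (9) handles the generation steps.

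Fix $0\le t'<t<l$. Suppose $t'=0$ or resampling occurred in round $t'$, and condition on the history through that placement. Draw an independent continuation for every slot, to be used until the next resampling. Let $w_i$ be the product of the ratios of slot $i$ over rounds $t'+1,\dots,t$. These products are independent, have mean one, and satisfy Lemma 1 with $1+V=(1+v)^l$.

If the next resampling occurs in round $t$, its increment is $H\overline W\Delta/N$. Here $\overline W$ is taken after round $t'$, and $z_i$ is $m/H$ evaluated at the continued prefix. Dropping the indicator of this event, each pair $(t',t)$ contributes $\lesssim H^2(1+v)^{2l}/\sqrt N$. There are at most $l^2$ pairs. ∎

## C Sharpness: Proof of Theorem 3

After round $t$, let $Z_t$ and $Z_t'$ be $1/N$ times the total weight of the particles with first token 0 and 1, respectively. Their means are $1-p$ and $p$, both at least $1/4$. Since $\hat g=-pZ_l$, we must bound $\Sigma=\operatorname{Var}(Z_l)$ from below.

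**One resonant step.** Let $1\le t\le l-2$, and suppose $n$ particles have first token 0. Under the interleaving rule, their number in odd slots exceeds their number in even slots by $\min(n,N-n)$. A skipped resampling preserves this property.

Independently of the past, the next round draws exactly $N/(2K)$ ones with some probability $p_0$. This value is the mode of a binomial law with variance at most $N/(2K)$. Chebyshev's inequality therefore gives $p_0\gtrsim\sqrt{K/N}\ge\sqrt{v/N}$.

On this event, resampling is triggered and $S_i\equiv i/2\pmod1$. So $C_i-\omega(a_i)=\pm\frac12(-1)^i$, with a sign that depends only on $U$. The resampling increment of $Z$ has absolute value $\frac12\min(Z_t,Z_t')$. By orthogonality of martingale increments,

$$\Sigma\ge\frac{p_0}4\sum_{t=1}^{l-2}\big(\mathbb E\min(Z_t,Z_t')\big)^2.$$

**Summing the steps.** If $\Sigma\ge1/256$, we are done. Otherwise $\mathbb E|Z_t-\mathbb EZ_t|\le1/16$ for every $t$.

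For $t\le N/(512v)$, the first inequality in (11) gives $\operatorname{Var}(Z_t+Z_t')\le e^{1/512}-1\le1/256$. For such $t$,

$$\mathbb E\min(Z_t,Z_t')\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18 .$$

Since $l\ge3$ and $N\ge512v$, the sum contains at least $\min\{l/3,\,N/(1024v)\}$ such terms. Hence

$$\Sigma\gtrsim\min\Big\{l\sqrt{v/N},\ \sqrt{N/v}\Big\}\ge\min\Big\{l\sqrt{v/N},\ 1\Big\}.\qquad∎$$

## D Non-Lattice Ratios: Proof of Theorem 4

By (9)–(11), it suffices to show $\mathbb E\|\Delta\|^2\le C_{\eta,\gamma}N\log N+36vN$ when the weights in Lemma 1 are token ratios satisfying (2). By (6), we may work on $\mathcal G$.

**A fixed frequency.** Put $y_i=z_i(\psi(\xi w_i)-1)$ and

$$G(\xi)=\sum_i\psi(\xi P_{i-1})\,y_i=-2\pi\mathrm i\,\xi\hat f(\xi).$$

For $\xi\ge1/2$, let $\delta=\eta\xi^{-\gamma}\le1$. Define deterministic vectors by $r_N=0$ and $r_{i-1}=\mathbb Ey_i+\mathbb E[\psi(\xi w_i)]\,r_i$. Condition (2) gives $\|r_i\|\le2/\delta$, and telescoping gives

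$$G(\xi)=r_0+\sum_i\psi(\xi P_{i-1})\big(y_i+\psi(\xi w_i)r_i-r_{i-1}\big).$$

The summands are martingale differences of norm at most $6/\delta$. A sum of $N$ Hilbert-valued martingale differences of norm at most $\beta$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2N\beta^2))$ (Pinelis, 1994).

**The random frequency.** On $\mathcal G$, we have $k/h\in[2k/3,2k]$, and $G$ is Lipschitz with constant $O(N^2)$. For $k\le N$, cover this interval by a grid of spacing $N^{-2}$, which has $O(N^3)$ points. A union bound gives

$$\mathbb E[\|G(k/h)\|^2;\mathcal G]\lesssim\eta^{-2}k^{2\gamma}N\log N.$$

For $k>N$, use $\|G\|\le2N$. On $\mathcal G$ we also have $\|\hat f(k/h)\|\le\|G(k/h)\|/k$. Since $\sum_kk^{2\gamma-2}<\infty$, formula (7) gives the required bound.

**Almost every base policy.** Condition (2) is a weak Cramér condition. Angst and Poly (2017) show that such conditions hold for generic discrete laws, and we give the short argument for our case.

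Fix a prefix and seven supported tokens $0,\dots,6$, and let $d_a=\omega(a\mid s)-\omega(0\mid s)$. When $\pi_\theta(\cdot\mid s)$ is uniform on the simplex, $(d_1,\dots,d_6)$ is bounded and absolutely continuous. Put $\sigma(\xi)=\max_a\operatorname{dist}(\xi d_a,\mathbb Z)$. Then

$$1-|\mathbb E\psi(\xi\omega)|\ge\tfrac12\big(1-|\mathbb E\psi(\xi\omega)|^2\big)=\mathbb E\sin^2\big(\pi\xi(\omega-\omega')\big)\ge c_q\,\sigma(\xi)^2,$$

where $\omega'$ is an independent copy and $c_q>0$ depends only on $q_\theta$.

Take $\gamma=0.45$ and an integer $j\ge1$. Cover $[j,j+1]$ by a grid of spacing $j^{-\gamma/2}$. This shows that, within a bounded box, the vectors $d$ with $\sigma(\xi)\le j^{-\gamma/2}$ for some $\xi\in[j,j+1]$ have measure $O(j^{\gamma/2}\cdot j^{-3\gamma})$. These measures are summable, so the Borel–Cantelli lemma gives (2) for all large $\xi$, almost surely.

The ratio $d_1/d_2$ is almost surely irrational. In that case $\sigma$ is continuous and positive on $(0,\infty)$, which handles the remaining compact range of $\xi$. Taking the smallest $\eta$ over the finitely many prefixes completes the proof. ∎
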